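# Necessary and Sufficient Sizes of Additive Fuzzy Systems on Uniform Grids: Rules, Output Fuzzy Sets and Overlap

Claude

*Autonomous unpublished manuscript*

**Key Words**—Approximation theory; fuzzy systems; metric entropy; quantization; T-norms.

**Abstract**—We determine, up to constant factors, how rules, output fuzzy sets and overlap trade against each other in function approximation. The systems considered have $r$ inputs, equally spaced fuzzy sets of one shape per input, an arbitrary T-norm, additive aggregation and $2M+1$ equally spaced output singletons. By changing only its rule table, a system must approximate within $\varepsilon$ every function whose derivatives of order at most $s$ are bounded by one. For $2\le M\le1/\varepsilon$ and a suitably designed T-norm, the optimal order $\varepsilon^{-r/s}$ of the number of rules is attained. The least overlap with which this is possible has order
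$$\Big(1+\log\frac1{M\varepsilon}\Big)\Big(\frac{\log(1/\varepsilon)}{\log(2M+1)}\Big)^{1/r}.$$
Thus five output fuzzy sets suffice at every accuracy, and the rule table is then within a constant factor of the shortest possible code for the class. For $\log(1/\varepsilon)\le M\le\varepsilon^{-1/2}$, no number of additional rules reduces the order of the overlap. In that range, with the number of rules unrestricted, the product AND attains this order, whereas the least overlap for the Zadeh AND has order $\log^2(1/\varepsilon)/\log M$.

## 1. Introduction

Ying (1994) proved constructively that general fuzzy systems approximate continuous functions, and gave sufficient numbers of input fuzzy sets, output fuzzy sets and rules. All three numbers tend to infinity as the error tends to zero. From these formulas he recommended the smallest overlap between input fuzzy sets. He also concluded that some nonfuzzy approximators are theoretically better, and called for more economical fuzzy systems.

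Later work obtained second order accuracy (Zeng and Singh, 1996), introduced B-spline fuzzy sets (e.g. Zhang and Knoll, 1998), and gave necessary conditions on the number of rules (Moser, 1999; Ding *et al.*, 2000). These results allow each rule its own real consequent. In Ying's model, as in linguistic modeling, a rule selects one word from a finite output vocabulary. This raises four questions. (1) Must the vocabulary grow with the accuracy? (2) If not, does a small vocabulary cost additional rules? (3) How much overlap does a given vocabulary require? (4) Does the choice of fuzzy logic matter?

The closest results come from signal quantization. Daubechies and DeVore (2003) and Güntürk (2003) approximated bandlimited functions with one-bit coefficients by sigma-delta modulation. Two-dimensional schemes were studied by Krahmer and Veselovska (2023) and Krahmer and Lupoli (2026). Güntürk and Li (2021) approximated $C^s$ functions of $r$ variables, away from the boundary, with $O(\varepsilon^{-2r/s})$ one-bit Bernstein coefficients. That is the square of the metric entropy $\varepsilon^{-r/s}$ (Kolmogorov and Tikhomirov, 1959). These works do not determine the least support of a reconstruction kernel, which is what question (3) asks.

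We answer the four questions for the additive systems defined in Section 2. Section 3 gives constructions based on sigma-delta modulation. Section 4 proves matching necessary conditions for all T-norms and membership shapes, and combines both parts in Theorem 4.4. Examples and conclusions follow.

## 2. Components of the fuzzy systems

The input is $x\in[-1,1]^r$. Let $n,c,M$ be positive integers. Each input has
$$N:=2(n+c)-1$$
fuzzy sets $A_{i,j}$, $|j|<n+c$, with membership functions $\mu_i(nx_i-j)$. The function $\mu_i:\mathbb R\to[0,1]$ is continuous, equals one at $0$, is monotone on each side of $0$, and vanishes outside $(-c,c)$.

We call $c$ the *overlap*. At most $2c$ sets of an input fire together, and $c=1$ is the customary choice. The sets centered outside $[-1,1]$ can be brought inside by rescaling the inputs.

There are $N^r$ rules, indexed by $\Omega:=\{p\in\mathbb Z^r:|p|_\infty<n+c\}$:
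$$\text{IF }x_1\text{ is }A_{1,p_1}\text{ AND}\cdots\text{AND }x_r\text{ is }A_{r,p_r}\text{ THEN }u\text{ is }U_{q_p}.$$
The *table* $q$ has entries in $\{-M,\dots,M\}$, and $U_m$ is the singleton at $mH/M$, where $H>0$. For a T-norm $T$ and a defuzzification exponent $\alpha>0$, put $W(y):=T(\mu_1(y_1),\dots,\mu_r(y_r))^\alpha$. The output is
$$F_q(x):=\frac HM\,\frac{\sum_pq_pW(nx-p)}{\sum_pW(nx-p)},\tag{1}$$
where the denominator is required to be positive. Our constructions use the centroid defuzzifier, $\alpha=1$.

In (1) every rule enters the defuzzifier separately. Ying first merges rules having the same output set by a T-conorm. The two conventions agree, for every T-conorm, on *collision-free* tables, in which rules that fire together have different output sets.

Fix an integer $s\ge1$. Let $\mathcal G$ consist of the functions in $C^s(\mathbb R^r)$ whose derivatives of orders $0,\dots,s$ are bounded by one. A *structure* is a choice of all components except the table. It is *$\varepsilon$-sufficient* if every $G\in\mathcal G$ has a table with $|F_q-G|\le\varepsilon$ on $[-1,1]^r$.

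Throughout, $\varepsilon$ is sufficiently small and $1\le M\le1/\varepsilon$. We write
$$n_\varepsilon:=\varepsilon^{-1/s},\quad L:=\log\frac1\varepsilon,\quad b:=\log(2M+1),\quad \ell:=1+\log\frac1{M\varepsilon},\quad\lambda:=\lceil(L/b)^{1/r}\rceil.$$
Constants $C$, and those implied by $O$ and $\asymp$, depend only on $r,s$ unless indicated. Note that $b,\ell\le2L$ and $\lambda\asymp(L/b)^{1/r}$. Also,
$$\ell\ge L/2\ \text{ if }M\le\varepsilon^{-1/2},\qquad\lambda\le2\ \text{ otherwise.}\tag{2}$$

## 3. Sufficient conditions

A function $\varphi$ has *band* $t$ if $\hat\varphi(\xi)=\int\varphi(x)e^{-ix\cdot\xi}dx$ vanishes for $|\xi|>t$. Fix a smooth even function $\chi$ equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$. We use two standard facts about functions of band $t$ (see Nikol'skii, 1975).

**(B)** Bernstein's inequality $\|\partial_i\varphi\|\le t\|\varphi\|$ holds in $L^1$ and $L^\infty$. Hence multiplying $\hat\varphi$ by a power series $\sum a_k\xi^k$ increases $\|\varphi\|_\infty$ by at most the factor $\sum|a_k|t^{|k|}$.

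**(S)** Suppose the derivatives of orders $0,\dots,r+1$ of $\zeta\mapsto m(t\zeta)$ are bounded by $B$ on $|\zeta|\le2$. Then multiplying $\hat\varphi$ by $m$ increases $\|\varphi\|_\infty$ by at most the factor $CB$. Indeed, the inverse transform of $\chi(\xi/t)m(\xi)$ has $L^1$ norm at most $CB$.

Put $\|\varphi\|_\#:=\sup_x\sum_{p\in\mathbb Z^r}|\varphi(x-p)|$. A *filter* is a real array $h\in\ell^1(\mathbb Z^r)$, acting by $h*\varphi=\sum_ph_p\varphi(\cdot-p)$. The inequality $\|\psi*\varphi\|_\#\le\|\psi\|_1\|\varphi\|_\#$ holds both for filters and for functions $\psi$.

A filter is *causal* for a linear form $\nu$ if $h_0=1$ and $h_p=0$ for all other $p$ with $\nu(p)\le0$. Convolution preserves causality for a given $\nu$. The first lemma is the usual sigma-delta recursion.

**Lemma 3.1.** *Let $h$ be causal, $R$ a positive integer, and $y$ a real array on $\Omega$ with $\|y\|_\infty+R\|h\|_1/2<M+1$. There is a table $q$, with any prescribed residues modulo $R$, such that*
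$$\Big|\sum_p(q_p-y_p)K(x-p)\Big|\le\frac R2\|h*K\|_\#\qquad(|x|_\infty\le n)$$
*for every bounded $K$ vanishing outside $(-c,c)^r$.*

*Proof.* Put $u=0$ outside $\Omega$, and visit $\Omega$ in order of increasing $\nu$. At $p$, let $q_p$ be an integer of the prescribed residue nearest to $z_p:=y_p+\sum_{v\ne0}h_vu_{p-v}$, and put $u_p:=q_p-z_p$. Then $|u_p|\le R/2$ and $q=y+h*u$ on $\Omega$, so $|q_p|\le M$. The sum to be estimated equals $\sum_pu_p(h*K)(x-p)$. ∎

We take $R=1$ unless stated otherwise. The next construction is due to Güntürk (2003).

**Lemma 3.2.** *Let $k\ge1$ and $j_i:=1+100i^2$ for $0\le i<k$. There are weights with $\sum|\omega_i|\le1.06$ such that, for $\theta>0$ and smooth $\varphi$,*
$$\Big\|\varphi-\sum_i\omega_i\varphi(\cdot-j_i\theta e_1)\Big\|_1\le(100k\theta)^k\|\partial_1^k\varphi\|_1.$$

*Proof.* Take the Lagrange weights $\omega_i=\prod_{l\ne i}j_l/(j_l-j_i)$. Put $\Pi:=\prod_{l\ge1}(1+1/(100l^2))\le e^{\pi^2/600}$. Then $|\omega_0|\le\Pi$, and for $i\ge1$,
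$$|\omega_i|\le\frac{\Pi}{100i^2}\prod_{\substack{1\le l<k\\l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac{\Pi}{100i^2}\,\frac{2((k-1)!)^2}{(k-1-i)!\,(k-1+i)!}\le\frac{\Pi}{50i^2}.$$
Summation gives the first claim. By the Hermite–Genocchi formula, the interpolation remainder is $\theta^k\prod_ij_i/k!$ times an average of translates of $\pm\partial_1^k\varphi$. Finally, $\prod_ij_i\le100^k(k!)^2$. ∎

In several variables we visit the table along a slightly tilted direction. This produces the exponent $r$ in the following lemma.

**Lemma 3.3.** *There are $\gamma,t_0>0$ with the following property. For $0<t\le t_0$ there is a filter $h$, causal for a form with $\nu(e_1)>0$, such that $\|h\|_1\le2.2$ and*
$$\|h*\varphi\|_1\le\exp(-\gamma t^{-r})\|\varphi\|_1$$
*for every $\varphi\in L^1$ of band $t$. When $r=1$, it is supported in $[0,t^{-2}]$.*

*Proof.* Fix $\zeta_0\in(0,1)$ with $(\pi/(\pi-\zeta_0))^{(r-1)/2}\le1.1$. Write $\operatorname{sinc}u=\sin u/u$ and $V(u):=\operatorname{sinc}(\pi u)\operatorname{sinc}((\pi-\zeta_0)u)$. Then
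$$\sum_{z\in\mathbb Z}V(u-z)e^{i\zeta z}=e^{i\zeta u}\quad(|\zeta|\le\zeta_0),\qquad\sum_{z\in\mathbb Z}|V(u-z)|\le\Big(\frac\pi{\pi-\zeta_0}\Big)^{1/2}.\tag{3}$$
The identity is Shannon's sampling formula for $z\mapsto e^{i\zeta z}\operatorname{sinc}((\pi-\zeta_0)(u-z))$. The inequality follows from Cauchy–Schwarz and $\sum_z\operatorname{sinc}^2(A(u-z))=\pi/A$, valid for $0<A\le\pi$.

Put $m:=\lfloor\zeta_0/(2t)\rfloor$, $\theta:=m^{1-r}$ and $\nu(p):=\sum_im^{r-i}p_i$. The vectors $v_i:=me_{i+1}-e_i$, $i<r$, form a basis of $\ker\nu$. They satisfy $|\xi\cdot v_i|\le\zeta_0$ for $|\xi|\le t$.

For a positive integer $j$, write $j\theta e_1=je_r+\sum u_iv_i$. Let the filter $E_j$ have weight $\prod_iV(u_i-z_i)$ at $je_r+\sum z_iv_i$, for $z\in\mathbb Z^{r-1}$. It is supported on $\nu=j$. By (3), it has norm at most $1.1$ and acts on functions of band $t$ as translation by $j\theta e_1$.

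Apply Lemma 3.2 with $k:=\lfloor1/(100e\theta t)\rfloor$, which is at least $\gamma t^{-r}$ for small $t$. Set $h:=\delta_0-\sum_i\omega_iE_{j_i}$. This filter is causal and has norm at most $2.2$. By (B), $\|h*\varphi\|_1\le e^{-k}\|\varphi\|_1$. For $r=1$, its support lies in $[0,100k^2]$. ∎

Let $B_w$ be the uniform probability density on $[-w/2,w/2)^r$. Let $\Gamma_j$ be the Gaussian density with transform $e^{-j|\xi|^2}$.

**Lemma 3.4.** *Let $h$ be the $d$th convolution power of the filter in Lemma 3.3. There is a constant $C_1$ such that, for $w\ge C_1/t$, $\varphi\in\{B_w,\Gamma_{w^2}\}$ and $k\ge1$,*
$$\|h*\varphi^{*k}\|_1\le2\exp(-\gamma dt^{-r})+2.2^de^{-k}.$$

*Proof.* Define $\varphi_0$ by $\hat\varphi_0(\xi)=\chi(2\xi/t)\hat\varphi(\xi)$. The norm $\|\varphi-\varphi_0\|_1$ depends only on $wt$ and tends to zero as $wt\to\infty$. Choose $C_1$ to make it at most $1/e$. Then $(\varphi-\varphi_0)^{*k}$ has norm at most $e^{-k}$, while $\varphi^{*k}-(\varphi-\varphi_0)^{*k}$ has band $t$ and norm at most $2$. ∎

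For the next two theorems, choose
$$d:=\max\{1,\lfloor\tfrac12\min(\ell,\log M)\rfloor\},\qquad t:=t_1/\lambda,\qquad w:=\lceil C_1/t\rceil.$$
Since $d\ge\min(\ell,b)/C$, we have $d\lambda^r\ge\ell/C$. A sufficiently small constant $t_1$ therefore gives $w\asymp\lambda$ and
$$\|h\|_1\le2.2^d\le\min\{e^\ell,\max(2.2,\sqrt M)\},\qquad\|h*\varphi^{*k}\|_1\le2e^{-2\ell}+2.2^de^{-k}.\tag{4}$$

Multiply $G\in\mathcal G$ by a fixed smooth cutoff equal to one on $[-1,1]^r$. The standard dyadic decomposition writes the result as $\sum_{\tau=1,2,4,\dots}G_\tau$, where $G_\tau$ is a real Schwartz function of band $\tau$ and $\|G_\tau\|_\infty\le C\tau^{-s}$. For $n\ge n_\varepsilon$, put
$$f_\tau(x):=G_\tau(x/n),\qquad f:=\sum_{\tau\le n_\varepsilon}f_\tau.$$
Then $|G(x)-f(nx)|\le C\varepsilon$ on $[-1,1]^r$.

For each of the two kernels $K$ below, define $g_\tau$ by $\hat g_\tau=\hat f_\tau/\hat K$, and put $g:=\sum_{\tau\le n_\varepsilon}g_\tau$. Poisson summation gives
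$$\sum_{p\in\mathbb Z^r}g(p)K(x-p)=f(x)+\sum_{l\in\mathbb Z^r\setminus0}e^{2\pi il\cdot x}a_l(x),\qquad\hat a_l(\xi)=\hat g(\xi)\hat K(\xi+2\pi l).\tag{5}$$

In all constructions it is enough to obtain error $C\varepsilon$. Running them with $\varepsilon/C$ in place of $\varepsilon$ changes only constants.

**Theorem 3.5 (product AND).** *For $1\le M\le1/\varepsilon$ there is an $\varepsilon$-sufficient structure with the product AND, $c\le C\lambda\ell$ and $N\le C\lambda n_\varepsilon$. If $M\ge L^{2r+3}$, the tables can be chosen collision-free.*

*Proof.* Put $k:=\lceil3\ell\rceil+s+1$, $K:=B_w^{*k}$ and $c:=kw$. Then $K(x)=\prod_i\beta(x_i)$ for a centered B-spline $\beta$, and we take $\mu_i:=\beta/\beta(0)$. Since $w$ is an integer, the integer translates of $B_w$ sum to one, and so do those of $K$. By (4),
$$\|h*K\|_\#\le\|h*B_w^{*(k-1)}\|_1\le3e^{-2\ell}.$$

Take $n:=\lceil C_2wn_\varepsilon\rceil$ with $C_2\ge1$. We have $\hat K(\xi)=\prod_i\operatorname{sinc}^k(w\xi_i/2)$. The function $u/\sin u$ has nonnegative Taylor coefficients and is at most $e^{u^2}$ for $|u|\le1$. Hence (B) gives
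$$\|g_\tau\|_\infty\le C\tau^{-s}\exp\big(rkC_2^{-2}(\tau/n_\varepsilon)^2\big).$$
Now $k\le C(1+\log n_\varepsilon)$, and $(1+\log\tau)/\tau^2$ decreases for $\tau\ge1$. For large $C_2$, the exponent is therefore at most $(1+\log\tau)/2$. Summing over dyadic $\tau$ gives $\|g\|_\infty\le H/4$ for a constant $H$.

Next,
$$\frac{\hat K(\xi+2\pi l)}{\hat K(\xi)}=\pm\prod_{i:\,l_i\ne0}\Big(\frac{\xi_i}{\xi_i+2\pi l_i}\Big)^k.$$
By (B), this multiplier increases $\|f_\tau\|_\infty$ by at most the factor $\prod_{l_i\ne0}(\tau/(5n|l_i|))^k$. The last sum in (5) is thus bounded by
$$C\sum_{\tau\le n_\varepsilon}(\tau/n)^{s+1}\tau^{-s}\le C\varepsilon.$$

Apply Lemma 3.1 to $y_p:=Mg(p)/H$. Its hypothesis holds by (4). Rounding changes the output by at most $CM^{-1}e^{-2\ell}\le C\varepsilon e^{-\ell}$, which proves the first claim.

For the second, take $R:=(2c)^r$ and assign different residues modulo $R$ to the classes of $\mathbb Z^r/2c\mathbb Z^r$. Rules that fire together belong to different classes. We have $R\le CL^{r+1}\le\sqrt M$, so Lemma 3.1 still applies. By (2), $R\le Ce^\ell$, so the error remains $O(\varepsilon)$. ∎

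The surplus factor $\lambda$ in $N$ can be removed by designing the T-norm. The link between additive generators and radial kernels used below also underlies the radial fuzzy systems of Coufal (2017).

**Theorem 3.6 (designed AND).** *For $2\le M\le1/\varepsilon$ there is an $\varepsilon$-sufficient structure with a strict T-norm, $c\le C\lambda\ell$ and $N\le Cn_\varepsilon$.*

*Proof.* By (2) and Theorem 3.5, we may assume $M\le\varepsilon^{-1/2}$, so that $e^{-2\ell}\le\varepsilon$. Put $n:=\lceil n_\varepsilon\rceil$, $\kappa:=1/(3w^2)$, $a:=r+s$, and
$$K:=\frac1Z\sum_{j=1}^Jj^ae^{\kappa j}\Gamma_j,\qquad Z:=\sum_{j=1}^Jj^ae^{\kappa j},$$
where $J$ is the least integer for which $Z\ge1/\varepsilon$. Then $Z\le C/\varepsilon$ and $J\le3w^2L+1$.

*(1) The function $g$ is bounded.* Let $\rho:=\tau/n\le1$ be the band of $f_\tau$.

If $J\rho^2\le1$, then on $|\zeta|\le2$ the function $\hat K(\rho\zeta)$ is at least $e^{-4}$ and has bounded derivatives. By (S), $\|g_\tau\|_\infty\le C\tau^{-s}$.

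Suppose $J\rho^2>1$ and $|\xi|\le2\rho$. Write $\theta:=|\xi|^2-\kappa$ and
$$S(\xi):=Z\hat K(\xi)=\sum_{j\le J}j^ae^{-j\theta}.$$
Put $j_*:=J$ if $\theta\le0$, and $j_*:=\min(J,\lceil1/\theta\rceil)$ otherwise. Then $j_*\ge1/(4\rho^2)$. Since $j\theta\le5$ for $j\le j_*$, we have $S\ge j_*^{a+1}/C$. Moreover,
$$\sum_{j\le J}j^{a+i}e^{-j\theta}\le Cj_*^iS\qquad(0\le i\le r+1).$$
This is immediate if $j_*=J$. Otherwise $\theta\ge1/j_*$, and the sum is at most $Cj_*^{a+i+1}$.

The derivatives of $S$ of order $i$ are therefore bounded by $Cj_*^iS$. By the quotient rule, those of $1/S$ are bounded by $Cj_*^i/S\le Cj_*^{-s}\le C\rho^{2s}$. Now (S) gives
$$\|g_\tau\|_\infty\le CZ\rho^{2s}\tau^{-s}\le C(\tau/n_\varepsilon)^s.$$
Summing the bounds from both cases gives $\|g\|_\infty\le H/4$ for a constant $H$.

*(2) Sampling.* For $|\xi|\le2$ and $l\ne0$, we have $|\xi+2\pi l|\ge4|l|$. Hence the derivatives of $e^{-j|\xi+2\pi l|^2}$ of order at most $r+1$ are bounded there by $Ce^{-j-|l|^2}$. Since $\kappa\le1/3$, those of $\hat K(\xi+2\pi l)$ are bounded by $C\varepsilon e^{-|l|^2}$. By (5), (S) and Poisson summation for $K$,
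$$\sum_pg(p)K(x-p)=f(x)+O(\varepsilon),\qquad\sum_pK(x-p)=1+O(\varepsilon).\tag{6}$$

*(3) The filter.* Let $h':=\delta_0-\sum_i\omega_i\delta_{j_ie_1}$ be given by Lemma 3.2 with $k=2a+4$. It is causal for the same form as $h$, has norm at most $2.2$, and satisfies $\|h'*\Gamma_{j/3}\|_1\le Cj^{-a-2}$.

The Gaussian $\Gamma_{j/3}$ is the convolution of $\lfloor\kappa j\rfloor$ copies of $\Gamma_{w^2}$ with a probability measure. Using (4) and $e^{\kappa j}\le Z\le C/\varepsilon$, we get
$$\|h*\Gamma_{j/3}\|_1\le2\varepsilon+2.2^de^{1-\kappa j}\le CMe^{-\kappa j}.$$
Since $\Gamma_j=\Gamma_{j/3}^{*3}$ and $\|\Gamma_{j/3}\|_\#\le C$,
$$\|h*h'*K\|_\#\le\frac{CM}Z\sum_jj^{-2}\le CM\varepsilon.\tag{7}$$

*(4) The fuzzy components.* Write $K(x)=K(0)\Psi(|x|^2)$, where $\Psi$ is a decreasing homeomorphism of $[0,\infty]$ onto $[0,1]$. Then
$$T(u,v):=\Psi(\Psi^{-1}(u)+\Psi^{-1}(v))$$
is a strict T-norm. Put $c:=1+\lceil\sqrt{8JL}\rceil\le C\lambda\ell$. Define $\mu_i(y):=\Psi(y^2/\min(1,c-|y|))$ for $|y|<c$, and $\mu_i(y):=0$ otherwise.

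The kernel $\tilde K:=K(0)W$ satisfies $0\le\tilde K\le K$, and $\tilde K=K$ for $|x|_\infty\le c-1$. Outside that cube, $\Gamma_j\le2^{r/2}\varepsilon\Gamma_{2j}$ for all $j\le J$. Hence $\|K-\tilde K\|_\#\le C\varepsilon$, and (6) and (7) also hold for $\tilde K$.

Apply Lemma 3.1 with the filter $h*h'$ and $y_p:=Mg(p)/H$. This is permitted because $M/4+1.1\max(2.2,\sqrt M)<M+1$ for $M\ge2$. By (6) and (7), $F_q(x)=f(nx)+O(\varepsilon)$. ∎

**Theorem 3.7 (Zadeh AND).** *For $L\le M\le\varepsilon^{-1/2}$ there is an $\varepsilon$-sufficient structure with $T=\min$ and $c\le CL^2/b$.*

*Proof.* Apply Lemma 3.4 in one dimension with
$$d:=\lfloor2^{-r}\log M\rfloor,\quad t:=t_2d/L,\quad w:=\lceil C_1/t\rceil,\quad k:=\lceil3L\rceil.$$
Put $c:=kw+1\le CL^2/b$. Let $\beta$ be the translate of the univariate spline $B_w^{*k}$ supported on $[1,c]$. For a small constant $t_2$, the filter $h$ satisfies $\|h*\beta\|_1\le3\varepsilon^2$. The same holds for $\beta(-\,\cdot)$, which is a translate of $\beta$.

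Take $\mu_i(y):=\int_{|y|}^\infty\beta$. Then $W(x)=\int\mathbf 1_{\{|x|_\infty\le\rho\}}\beta(\rho)\,d\rho$. Let $Y$ be the indicator of $[0,\infty)^r$. Inclusion–exclusion over the corners of a cube gives
$$W(x)=\sum_{\sigma\in\{-1,1\}^r}\pm\int Y(x-\rho\sigma)\beta(\rho)\,d\rho.$$

Place a copy of $h$ along each direction $\sigma$ with $\sigma_1=1$, and let $\tilde h$ be the convolution of these $2^{r-1}$ filters. It is causal for $\nu(p)=p_1$, and the product of their norms is at most $\sqrt M$. The copy along $\pm\sigma$ reduces the term indexed by $\sigma$ to at most $3\varepsilon^2$ in absolute value. Thus $\|\tilde h*W\|_\infty\le C\sqrt M\varepsilon^2$. The support of $\tilde h*W$ has diameter at most $CL^2$, so $\|\tilde h*W\|_\#\le M\varepsilon$.

Take $n:=\lceil c/\varepsilon\rceil$, $H:=4$ and $y_p:=MG(p/n)/4$, and apply Lemma 3.1. The denominator in (1) is at least one, and $|G(p/n)-G(x)|\le r\varepsilon$ for every rule firing at $x$. The error is therefore $O(\varepsilon)$. ∎

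## 4. Necessary conditions

Fix any $\varepsilon$-sufficient structure. Approximating $G=1$ shows that $H\ge1/2$. Put $K_p:=W(p)/\sum_{v\in\mathbb Z^r}W(v)$. Then
$$F_q(p/n)=(H/M)(K*q)_p\qquad(|p|_\infty\le n).$$
Call a table *quiet* if $|(K*q)_p|\le6M\varepsilon$ for all these $p$.

Let $X\subset[-1,1]^r$ have mutual distances at least $C_3/n_\varepsilon$, where $C_3$ is a large constant. Any sum of disjoint rescaled smooth bumps of heights $\pm2\varepsilon$, centered on $X$, belongs to $\mathcal G$. Consequently,
$$\text{every sign pattern on }X\text{ is that of }F_q\text{ for some quiet table }q.\tag{8}$$

The functions $F_q$ span a space of dimension at most $N^r$, and a proper subspace of $\mathbb R^X$ misses some open orthant. Taking a grid with $|X|\ge(n_\varepsilon/C_3)^r$, we obtain
$$N\ge n_\varepsilon/C_3.\tag{9}$$

All lower bounds on $c$ to be proved are $O(L^2)$. We therefore assume $c\le L^2$ in their proofs, including the next two lemmas. Then (9) gives $n\ge n_\varepsilon/C$.

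Write $\hat K(\xi)=\sum K_pe^{-ip\cdot\xi}$. Using normalized measure on the torus, define
$$I:=\int\log\Big(1+\frac{|\hat K(\xi)|^2}{(6\varepsilon)^2}\Big)d\xi.$$
A small overlap makes $I$ large. We first show that a large $I$ makes quiet tables too predictable for (8) to hold. The next lemma is a finite form of an idea from prediction theory (Helson and Lowdenslager, 1958).

Put $D:=\lceil L^3\rceil$ and $\Lambda:=\{0,\dots,D-1\}^r$. A *window* of $q$ is a vector $(q_{v+i})_{i\in\Lambda}$ with $v+\Lambda\subset\Omega$.

**Lemma 4.1.** *For any probability distribution on windows $u$ of quiet tables, the matrix $V:=\mathbb E\,uu^{\mathsf T}$ satisfies*
$$(\det V)^{1/D^r}\le\eta:=CM^2e^{-I}.$$

*Proof.* Extend $u\in\mathbb R^\Lambda$ by zero, and consider the quadratic form
$$Q_0(u):=\|u\|_2^2+(6\varepsilon)^{-2}\sum_{p\in\mathbb Z^r}|(K*u)_p|^2.$$
Let $(\phi_i)$ be an orthonormal eigenbasis of $Q_0$. Each $|\hat\phi_i|^2$ is a probability density on the torus, and $\sum_i|\hat\phi_i|^2=D^r$. Parseval's identity and Jensen's inequality give
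$$\log\det Q_0=\sum_i\log\int\Big(1+\frac{|\hat K|^2}{(6\varepsilon)^2}\Big)|\hat\phi_i|^2\,d\xi\ge D^rI.$$

Form $Q$ by retaining in the sum only those $p$ for which $p-\operatorname{supp}K\subset\Lambda$. The difference $Q_0-Q$ has rank at most $CcD^{r-1}$. Both forms have their eigenvalues in $[1,\varepsilon^{-2}]$. Since $cL\le D$, it follows that $\log\det Q\ge D^r(I-C)$.

A window of a quiet table satisfies $Q(u)\le2M^2D^r$. The arithmetic–geometric mean inequality now gives
$$(\det Q\det V)^{1/D^r}\le D^{-r}\operatorname{tr}(QV)\le2M^2.\qquad∎$$

The second part of the next lemma adapts the annihilator and dilation method of Kari and Szabados (2020).

**Lemma 4.2.** *(a) For fixed $A$ and sufficiently small $\varepsilon$, $N\le An_\varepsilon$ implies $I\le2\log M+C_A$.*

*(b) For every $N$, $I\le2\log M+C\log L$.*

*Proof.* (a) Take the grid $X$ used for (9), and one quiet table for each of its sign patterns. Choose one of these $2^{|X|}$ tables and a window position $v$ uniformly at random.

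By Gram–Schmidt, $\det V$ is the product of the mean square errors made in best predicting each $u_i$ linearly from its lexicographic predecessors. By Lemma 4.1, some index $i$ has a predictor $\pi(u)$ with mean square error at most $\eta$.

Let $z_v(q)$ be $u_i$ minus the integer nearest to $\pi(u)$. Then $|z_v(q)|\le4(u_i-\pi(u))^2$. By Markov's inequality, at least half of the tables satisfy
$$\sum_v|z_v(q)|\le8\eta N^r.$$
A table can be recovered, in lexicographic order, from the integers $z_v(q)$ and its entries at sites not of the form $v+i$. There are at most $rDN^{r-1}$ such sites.

Suppose $x:=8\eta\le1/2$; otherwise (a) is immediate. Since $\sum_{z\in\mathbb Z}x^{|z|}=(1+x)/(1-x)$, the number of possible vectors $(z_v)$ is at most
$$x^{-xN^r}\Big(\frac{1+x}{1-x}\Big)^{N^r}\le\exp(3\sqrt x\,N^r).$$
Hence
$$(|X|-1)\log2\le rDbN^{r-1}+3\sqrt{8\eta}\,N^r.$$
Here $|X|\ge(N/(AC_3))^r$, and $Db/N\to0$ by (9). Thus $\eta\ge1/C_A$, which proves (a).

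(b) It suffices to show $\eta\ge D^{-r}$. Suppose the contrary. The uniform distribution on $D^r$ linearly independent integer vectors has $(\det V)^{1/D^r}\ge D^{-r}$. By Lemma 4.1, the windows of quiet tables therefore fail to span $\mathbb R^\Lambda$. Choose an integer vector $(P_i)_{i\in\Lambda}$ orthogonal to all of them, whose entries have greatest common divisor one.

Define commuting operators by $(\mathcal P_\Delta y)_v:=\sum_iP_iy_{v+\Delta i}$. Each maps arrays on a cube to arrays on the smaller cube where all terms are defined. Every quiet table satisfies $\mathcal P_1q=0$.

If $\Delta$ is a power of two, then $\mathcal P_\Delta\equiv\mathcal P_1^\Delta\pmod2$. So if $\mathcal P_1$ annihilates an integer array $y$, then $\mathcal P_\Delta y/2$ is again an integer array annihilated by $\mathcal P_1$. Iterating, we obtain for every quiet table
$$\mathcal P_\Delta^kq\equiv0\pmod{2^k},\qquad k:=\lceil\log_2(2M+1)\rceil.\tag{10}$$

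Let $\Delta\ge1$ be the least power of two with $\Delta/n\ge C_3/n_\varepsilon$. Put $m:=\lfloor n/\Delta\rfloor\ge n_\varepsilon/C$ and
$$X:=\{\Delta z/n:z\in\{0,\dots,m-1\}^r\}.$$
The values of $F_q$ on $X$ are determined by the arrays $y_z=q_{v+\Delta z}$ with $|v|_\infty<c$. Each array is determined by its residues modulo $2^k$. By (10), it solves $\mathcal P_1^ky\equiv0\pmod{2^k}$.

Modulo two, $\mathcal P_1^k$ is given by a nonzero polynomial of degree less than $kD$ in each variable. Solving for its lexicographically last term shows that there are at most $2^{rkDm^{r-1}}$ solutions modulo two.

A homogeneous linear system with $S$ solutions modulo two has at most $S^k$ solutions modulo $2^k$. This follows by induction, since its even solutions correspond to solutions modulo $2^{k-1}$. Therefore (8) implies
$$m^r\le(2c)^r\,rk^2D\,m^{r-1}.$$
This bounds $m$ by a power of $L$, contradicting $m\ge n_\varepsilon/C$. ∎

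We use two published inequalities.

- **Mahler (1962).** If a polynomial $P$ has degree at most $d_i$ in $z_i$, the sum of the absolute values of its coefficients is at most $2^{d_1+\dots+d_r}\exp\int\log|P|$, the integral being over the unit torus.
- **Nazarov (2000).** There is an absolute constant $A_0$ with the following property. If a univariate trigonometric polynomial $P$ has at most $S$ nonzero terms, and $E$ has normalized measure $|E|\ge1/3$, then $\|P\|_2\le A_0e^{A_0S(1-|E|)}\sup_E|P|$.

The second is needed only for the Zadeh AND.

**Theorem 4.3 (necessary overlap).** *Every $\varepsilon$-sufficient structure satisfies the following.*

*(a) If $N\le An_\varepsilon$, with $A$ fixed and $\varepsilon$ sufficiently small, then $c\ge\lambda\ell/C_A$.*

*(b) If $M\le\varepsilon^{-1/2}$, then $c^r(b+\log L)\ge L^{r+1}/C$, whatever $N$ is.*

*(c) If $M\le\varepsilon^{-1/2}$ and $T=\min$, then $c\,(b+\log L)\ge L^2/C$, whatever $N$ is.*

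*Proof.* Put $L':=\log(1/(6\varepsilon))$ and $P(z):=\sum_pK_pz^{p+(c,\dots,c)}$. This polynomial has degree at most $2c$ in each variable, and its coefficients are nonnegative and sum to one. Mahler's inequality gives
$$I\ge2L'-3rc.\tag{11}$$

For $\delta>0$, we have $P(e^{-\delta},\dots,e^{-\delta})\ge e^{-2rc\delta}$. The Poisson kernel of the polydisc at this point is at most $\coth^r(\delta/2)$. The integrand of $I$ is nonnegative and exceeds $2L'+2\log|P|$, and $\log|P|$ is subharmonic in each variable. Therefore
$$I\ge2\tanh^r(\delta/2)\,(L'-2rc\delta).$$
Choosing $\delta:=\min(1,L'/(4rc))$ gives
$$I\ge C^{-1}L\min(1,L/c)^r.\tag{12}$$

(a) Lemma 4.2(a) and (11) give $3rc\ge2\ell-C_A$. Since $c\ge1$, this implies $c\ge\ell/C_A$. From (12), we also get $L\min(1,L/c)^r\le C_Ab$. If $c\le L$, this bounds $\lambda$ by a constant, and the claim follows. If $c>L$, it gives $c\ge L(L/b)^{1/r}/C_A$, and the claim follows again.

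(b) Lemma 4.2(b) and (11) give $c\ge L/C$. From (12), $L\min(1,L/c)^r\le C(b+\log L)$. These two inequalities imply (b).

(c) By the argument in (b), it is enough to prove (12) with exponent one in place of $r$.

For $T=\min$, the array $K$ takes at most $2rc$ positive values, and its upper level sets are boxes. It is thus a combination of at most $2rc$ indicators of boxes. Hence
$$\Phi(\xi):=\hat K(\xi)\prod_{j=1}^r(1-e^{-i\xi_j})$$
has at most $S:=2^{r+1}rc$ nonzero terms. Every $K_p$ is a partial sum of its coefficients. Some coefficient therefore has absolute value at least $(2c)^{-r}/S\ge\varepsilon^{1/4}$.

Let $\delta$ be the measure of the closed set $\{|\Phi|\ge\varepsilon^{1/2}\}$, and suppose $\delta<1/2$. For large integers $u$, the univariate polynomial $\Phi_u(\theta):=\Phi(\theta,u\theta,\dots,u^{r-1}\theta)$ has the same coefficients as $\Phi$. These curves become equidistributed as $u\to\infty$, so
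$$\limsup_{u\to\infty}\big|\{|\Phi_u|\ge\varepsilon^{1/2}\}\big|\le\delta.$$
Nazarov's inequality yields $\varepsilon^{1/4}\le A_0e^{A_0S\delta}\varepsilon^{1/2}$. In all cases, then, $\delta\ge\min(1,L/c)/C$.

On this set, $|\hat K|\ge2^{-r}\varepsilon^{1/2}$, and the integrand of $I$ is at least $L/2$. Thus $I\ge L\min(1,L/c)/C$. ∎

Theorems 3.5–3.7, inequality (9) and Theorem 4.3 together prove the main result.

**Theorem 4.4 (necessary and sufficient conditions).** *Consider $\varepsilon$-sufficient structures of the form (1), with $\varepsilon$ sufficiently small.*

*(i) For $2\le M\le1/\varepsilon$, the least number of rules has order $\varepsilon^{-r/s}$. For every sufficiently large fixed $A$, the least overlap among structures with $N\le A\varepsilon^{-1/s}$ satisfies*
$$c\asymp\Big(1+\log\frac1{M\varepsilon}\Big)\Big(\frac{\log(1/\varepsilon)}{\log(2M+1)}\Big)^{1/r}.\tag{13}$$
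*The constants and the threshold for $\varepsilon$ depend only on $r,s,A$.*

*(ii) Let $\log(1/\varepsilon)\le M\le\varepsilon^{-1/2}$, and allow any number of rules. The least overlap over all T-norms still has order (13), and the product AND attains it. The least overlap for the Zadeh AND has order $\log^2(1/\varepsilon)/\log(2M+1)$.*

In the range of (ii), formula (13) has a simple reading. The number $(2c)^r$ of rules that may fire together, multiplied by the number of bits per rule, must be at least of order $\log^{r+1}(1/\varepsilon)$, and this order is enough.

**Proposition 4.5.** *With five output fuzzy sets and a designed T-norm, a table of $O(\varepsilon^{-r/s})$ bits describes any $G\in\mathcal G$ within $\varepsilon$ on $[-1,1]^r$. No encoding of $\mathcal G$, fuzzy or otherwise, has a smaller order of worst-case length.*

*Proof.* Take $M=2$ in Theorem 3.6. The $2^{|X|}$ functions used for (9) are $4\varepsilon$ apart, so they require different codes. ∎

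**Proposition 4.6.** *If the overlap is bounded and the number of rules is $O(\varepsilon^{-r/s})$, an $\varepsilon$-sufficient structure needs at least a constant multiple of $1/\varepsilon$ output fuzzy sets.*

*Proof.* We may assume $M\le1/\varepsilon$. Theorem 4.3(a) then bounds $\ell$. ∎

## 5. Examples

**Example 1.** For two inputs, Theorem 4.4 gives the following orders.

| $M$ | Number of rules | AND | Least overlap |
|---|---|---|---|
| $\lfloor1/\varepsilon\rfloor$ | optimal order | product | $1$ |
| $\lfloor\varepsilon^{-1/2}\rfloor$ | optimal order | product | $L$ |
| $\lceil L\rceil$ | unrestricted | product | $L^{3/2}/\sqrt{\log L}$ |
| $\lceil L\rceil$ | unrestricted | Zadeh | $L^2/\log L$ |
| $2$ | optimal order | designed | $L^{3/2}$ |

**Example 2.** To illustrate the rounding step, take Ying's polynomial
$$G(x)=0.52+0.1x_1+0.38x_2-0.06x_1x_2$$
with $\varepsilon=0.01$. His formulas prescribe 15,129 rules and $M=106\cdot61^2$, that is, 788,853 output fuzzy sets.

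Take instead $n=14$, $c=15$, $M=H=3$, the product AND, and $\mu_i(y)=\max(0,1-|y|/15)$. With the real consequents $y_p=G(p/14)$, formula (1) reproduces $G$ exactly. All points $p/14$ lie in $[-2,2]^2$, so $|y_p|\le1.72$.

Let $h=\delta_0-2\delta_{e_1}+\delta_{2e_1}$. Lemma 3.1 applies because $1.72+2<4$. The translates of $K=W/225$ sum to one, and $\|h*K\|_\#\le4/225$. The error is therefore at most $2/225<0.01$, with 3,249 rules and seven output fuzzy sets.

## 6. Conclusions

For additive fuzzy systems on uniform grids, the output vocabulary need not grow with the accuracy. With a designed T-norm, five output fuzzy sets retain the optimal order of the number of rules. Measured in bits per function of the class $\mathcal G$, no other approximator is better by more than a constant factor. The price is overlap, and (13) gives its exact order. With two or more inputs and a slowly growing vocabulary, the product AND needs a strictly smaller order of overlap than the Zadeh AND.

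The results have limits. The constants are not optimized, and the T-norm in Theorem 3.6 depends on $\varepsilon$ and $M$. The constructed tables may oscillate, so their meaning lies in local averages rather than in single rules. For $2\le M<L$ and an unrestricted number of rules, our bounds on the best overlap differ by a factor of at most $C(\log L)^{1/r}$. Finally, the necessary conditions do not cover nonuniform partitions, T-norms that vary between rules, or tables in which a T-conorm actually merges firing rules.
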